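# Local limit theorems decide when surrogate gradient learning has a kernel limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks with sign activation are trained by substituting a surrogate for the missing derivative. Eilers, Memmesheimer and Goedeke derived a surrogate gradient neural tangent kernel (SG-NTK) for them by smoothing the activation, and proposed that it governs training at infinite width. They also distinguished weak, proportional and strong infinite-width limits.

We determine how far this description extends for fully trained networks with two hidden layers, whose middle weights are initialized from a symmetric sub-Gaussian law μ. Without biases, the kernel limit holds weakly for every μ, proportionally if and only if μ is not a lattice law, and strongly if and only if some convolution power of μ has a bounded density. Gaussian biases restore the strong limit for every μ. For lattice laws we compute the limit that replaces the kernel. It is nonlinear and is given by a Jacobi theta function. For ±1 weights it depends on the parity of the width, and at even widths an arbitrarily small step moves the output by a fixed amount. Finally, we find the best width ratio attainable with a finite weight alphabet of given size.

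## 1 Introduction

Binary and spiking neurons have step-like activation functions. Surrogate gradient learning (SGL) keeps the step in the forward pass and uses a bump function as its derivative in the backward pass (Bengio et al., 2013; Neftci et al., 2019).

Eilers et al. (2024) extended the neural tangent kernel of Jacot et al. (2018) to this method. Their theorem on training concerns differentiable activations. To reach the sign function, they send first the widths and then the steepness of an error function to infinity. On the basis of simulations and an exchange of these limits, they propose that the resulting kernel describes the sign network itself. They also classify infinite-width statements by whether they hold for some, for all proportional, or for all growth rates of the widths.

For smooth activations, the infinite-width limit forgets the law of the hidden weights (Golikov and Yang, 2022). Smoothing therefore suggests the same kernel for every law, including quantized and sparse ones. We show that this is right for some laws and wrong for others, and that the three types of limit separate the cases.

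The reason is a comparison of scales. In a layer of width $N$, the layer's own weight updates move each preactivation by order $N^{-1/2}$. Only neurons this close to the threshold respond, and the SG-NTK counts them using a Gaussian density at zero. This requires a *local* limit theorem. If the preceding layer has $n$ binary outputs and the weights are ±1, the preactivations lie on a lattice of spacing $2/\sqrt n$. For $N\asymp n$, training never moves them far enough for the lattice to average out.

### 1.1 Contribution

- Theorem 2.1 characterizes the weight laws for which the kernel limit holds weakly, proportionally and strongly. The three classes are distinct. For Gaussian weights, it proves the finite-time form of the proposal of Eilers et al., at the depth of their experiments and for all width ratios.
- Theorem 2.2 gives the limit for lattice laws. It holds simultaneously for all training signals of bounded total size, and so covers any loss, minibatch order and step size.
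- Theorem 2.3 shows that alphabets with $r\ge2$ nonzero magnitudes cannot sustain the kernel limit for $N\gg n^r$. Geometrically spaced magnitudes sustain it for all $N\ll n^r$.
- Section 3 solves an example in which the limit at equal widths does not exist and every small learning rate can increase the loss.

The proofs of the three theorems are in the appendix.

### 1.2 Related work

**Surrogate gradient learning at large width.** Blumenfeld et al. (2019) compute a tangent kernel from straight-through gradients. The closest result to ours is Theorem 2.1 of Eamaz (2026). It proves a linear response for two hidden layers of equal width, with the identity straight-through estimator and Gaussian latent weights that are rounded in the forward pass. Two features of our argument appear there: uniformity over signals of bounded total size, and the division of first-layer sign changes into a predicted part and a small correction. In that model, the middle layer learns through jumps of individual rounded weights. We keep the real-valued weights of Eilers et al. and allow general initial laws, nonconstant surrogates and arbitrary width ratios. To our knowledge, the nonlinear limits and the necessity results are new.

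**Universality.** Independence of the hidden weight law was shown by Hanin (2023) at initialization and by Golikov and Yang (2022) for tensor programs with smooth nonlinearities.

**Probabilistic tools.** The conditions in Theorem 2.1 are those of the local limit theorems of Stone (1965) and Gnedenko (see Gnedenko and Kolmogorov, 1954). Lemma C.1 is a Gaussian splitting of the kind used in selective inference (Rasines and Young, 2023). Lemma C.2 adapts the proof that differential privacy implies generalization, due to Bassily et al. (2016); see also Feldman and Steinke (2017).

## 2 Theoretical results

### 2.1 Notation and parametrization

We use the parametrization of Eilers et al. with depth $L=3$, one output, $\sigma_w=1$, $\sigma_b\ge0$, and hidden widths $n=n_1$ and $N=n_2$. The scaling and bias of the first layer are absorbed by replacing each input $x$ with $(x/\sqrt{n_0},\sigma_b)$. Fix nonzero inputs $x_1,\dots,x_d$, comprising training and test points, and let $x$ denote any of them. The network is

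$$
s_j(x)=\operatorname{sign}(w_j\cdot x),\qquad h(x)=\frac{Ws(x)}{\sqrt n}+\sigma_b b,\qquad f(x)=\frac{a\cdot\operatorname{sign}h(x)}{\sqrt N}+\sigma_b b_{\rm out},
$$

with $\operatorname{sign}0=1$. Functions and undotted products of vectors act entrywise.

All initial parameters are independent. The entries of $W$ have a symmetric sub-Gaussian law $\mu$ with variance one and characteristic function $\hat\mu$. All other parameters are standard Gaussian. The surrogate derivative satisfies $\tilde\sigma\ge0$ and $\tilde\sigma(0)>0$, and $\tilde\sigma,\tilde\sigma',\tilde\sigma''$ are bounded.

Parameters without a time index are initial values. Put $\beta_t(x)=a_t\tilde\sigma(h_t(x))$ and $g_t(x)=N^{-1/2}W_t^\top\beta_t(x)$. Given a *signal* $\rho_t\in\mathbb R^d$, step $t$ of SGL has the increments

$$
\begin{aligned}
\Delta a&=\sum_k\rho_{tk}\frac{\operatorname{sign}h_t(x_k)}{\sqrt N},&
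\Delta W&=\sum_k\rho_{tk}\frac{\beta_t(x_k)s_t(x_k)^\top}{\sqrt{nN}},&
\Delta w_j&=\sum_k\rho_{tk}\frac{g_{t,j}(x_k)\tilde\sigma(w_{t,j}\cdot x_k)}{\sqrt n}x_k,\\
\Delta b_{\rm out}&=\sigma_b\sum_k\rho_{tk},&
\Delta b&=\sigma_b\sum_k\rho_{tk}\frac{\beta_t(x_k)}{\sqrt N}.
\end{aligned}
\tag{1}
$$

For the squared loss with labels $y_k^*$ and learning rate $\eta$, the signal is $\rho_{tk}=\eta(y_k^*-f_t(x_k))$ at training points and zero at test points. We write $c_t=\sum_{t'<t}\rho_{t'}$.

Let $\varphi_\alpha$ be the density of $\mathcal N(0,\alpha^2)$, and $\varphi=\varphi_1$. For a Gaussian variable $G$, the expression $\mathbb E[\delta_0(G)F]$ means the density of $G$ at zero times $\mathbb E[F\mid G=0]$. Starting from $\Sigma^{(1)}(x,x')=x\cdot x'$, let $Z^{(l)}\sim\mathcal N(0,\Sigma^{(l)})$ and

$$
\Sigma^{(l+1)}(x,x')=\mathbb E[\operatorname{sign}Z^{(l)}(x)\operatorname{sign}Z^{(l)}(x')]+\sigma_b^2,\qquad
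\tilde\Sigma^{(l+1)}(x,x')=\mathbb E[2\delta_0(Z^{(l)}(x))\,\tilde\sigma(Z^{(l)}(x'))].
$$

We abbreviate $Z=Z^{(2)}$. With pointwise products, the SG-NTK of Eilers et al. is

$$
I=\Sigma^{(3)}+\Sigma^{(2)}\tilde\Sigma^{(3)}+\Sigma^{(1)}\tilde\Sigma^{(2)}\tilde\Sigma^{(3)}.
$$

### 2.2 The three infinite-width limits

**Definition 2.1 (Kernel limit).** The *kernel limit* holds along a sequence of widths if the following is true for all data, all $\eta>0$ and all $T\in\mathbb N$. Under the squared loss, $(f_t(x_k))_{t\le T,\,k\le d}$ converges in distribution to the Gaussian process given by

$$
\bar f_0\sim\mathcal N(0,\Sigma^{(3)}),\qquad \bar f_{t+1}(x)=\bar f_t(x)+\eta\sum_{k\text{ training}}I(x,x_k)\big(y_k^*-\bar f_t(x_k)\big).
$$

Following Eilers et al., consider sequences in which both widths increase strictly. The kernel limit holds *weakly* if it holds along one such sequence, *proportionally* if it holds whenever $N/n$ converges in $(0,\infty)$, and *strongly* if it holds along all of them.

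We call $\mu$ a *lattice law* if it is supported on a translate of $\ell\mathbb Z$ for some $\ell>0$. The largest such $\ell$ is its *span*.

**Theorem 2.1 (Trichotomy).** *Let $\sigma_b=0$. The kernel limit holds*

1. *weakly for every $\mu$;*
2. *proportionally if and only if $\mu$ is not a lattice law;*
3. *strongly if and only if $\hat\mu\in L^p(\mathbb R)$ for some $p<\infty$.*

*If $\sigma_b>0$, it holds strongly for every $\mu$.*

By Fourier inversion and Plancherel's theorem, the third condition says that some convolution power of $\mu$ has a bounded density. For $\sigma_b=0$, the three classes contain familiar initializations.

| Law of the middle weights | Weakly | Proportionally | Strongly |
|---|---|---|---|
| Gaussian, or uniform on an interval | yes | yes | yes |
| Gaussian, randomly pruned at a fixed rate | yes | yes | no |
| ±1, ternary, or any uniform grid | yes | no | no |

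### 2.3 The limit in the presence of a lattice

Fix $\theta_0>0$ such that $|\hat\mu(\theta)|\le e^{-\theta^2/4}$ for $|\theta|\le\theta_0$.

**Definition 2.2 (Types of width sequences).** A sequence $n,N\to\infty$ is *smooth* if $\sigma_b>0$ or if

$$
\sqrt n\int_{\theta_0\le|\theta|\le K\sqrt{N/n}}|\hat\mu(\theta)|^{\alpha n}\,d\theta\to0\qquad\text{for all }\alpha,K>0.\tag{2}
$$

In this case, let $\nu$ be Lebesgue measure.

The sequence is of *lattice type* $(\kappa,\omega)$, with $0<\kappa<\infty$ and $\omega\in\{0,\frac12\}$, if $\sigma_b=0$, $\mu$ has span $\ell$, $\ell\sqrt{N/n}\to\kappa$, and sums of $n$ weights lie in $\ell(\mathbb Z+\omega)$. In this case, let $\nu$ put mass $\kappa$ on each point of $\kappa(\mathbb Z+\omega)$.

By symmetry of $\mu$, no other offsets occur, and even $n$ gives $\omega=0$. Define

$$
q(v)=\operatorname{sign}(v)\int\varphi(u/v)\,\nu(du),\qquad q(0)=0.
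$$

For smooth sequences, $q(v)=v$. For lattice type and $v\neq0$, Poisson summation gives a theta function:

$$
q(v)=v\Big(1+2\sum_{j\ge1}(-1)^{2\omega j}e^{-2\pi^2j^2v^2/\kappa^2}\Big).\tag{3}
$$

The bracket is larger than one for $\omega=0$ and smaller than one for $\omega=\frac12$. The function $q$ is continuous, except that it jumps at zero when $\omega=0$. For $c\in\mathbb R^d$, put

$$
v_c(Z)=\sum_kc_k\Sigma^{(2)}(x,x_k)\,\tilde\sigma(Z(x_k)),
$$

$$
\Phi_x(c)=\sum_kc_k\big(\Sigma^{(3)}+\Sigma^{(1)}\tilde\Sigma^{(2)}\tilde\Sigma^{(3)}\big)(x,x_k)+\mathbb E\big[2\delta_0(Z(x))\,q(v_c(Z))\big].
$$

**Theorem 2.2 (Response to arbitrary signals).** *Let the width sequence be smooth or of lattice type, and let $R>0$. Then*

$$
\sup\big|f_t(x)-f_0(x)-\Phi_x(c_t)\big|\to0\quad\text{in probability},
$$

*where the supremum is over all $t$ and all signals with $\sum_{t'<t}|\rho_{t'}|_1\le R$. For lattice type with $\omega=0$, the supremum is restricted to $c_t\in\mathcal C$. Here $\mathcal C$ is any compact set of vectors $c$ for which $v_c(Z)\ne0$ almost surely given $Z(x)=0$.*

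For smooth sequences, $\Phi_x(c)=\sum_kI(x,x_k)c_k$. On a lattice, the first and last layers keep their kernel terms, and the term of the middle layer becomes nonlinear. The restriction for $\omega=0$ avoids the jump of $q$.

### 2.4 Finite alphabets

Condition (2) always holds when $N=o(n)$. For a uniform grid, the kernel limit already fails at $N=n$, however many levels the grid has. Incommensurable levels do better, up to a sharp exponent.

**Theorem 2.3 (Best width ratio).** *Let $\sigma_b=0$, and let the support of $\mu$ contain exactly $r$ positive points, where $2\le r<\infty$.*

1. *There is a training problem with one input for which $|f_1(x)|\to\infty$ in probability whenever $n$ is even and $N/n^r\to\infty$.*
2. *If the positive points are proportional to $1,2^{1/r},\dots,2^{(r-1)/r}$, the kernel limit holds whenever $N/n^r\to0$.*

## 3 An exactly solvable example

Take $\sigma_b=0$ and one input with $|x|=1$ and label $y^*$. With $\gamma=\sqrt{2/\pi}\,\tilde\sigma(0)$,

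$$
I=1+\gamma+\gamma^2,\qquad \Phi(c)=(1+\gamma^2)c+\sqrt{2/\pi}\;q(\tilde\sigma(0)c).\tag{4}
$$

Let the middle weights be ±1 and let $N=n$, so that $\kappa=2$. For $c\ne0$, equation (3) gives $|\Phi(c)|<I|c|$ along odd widths and $|\Phi(c)|>I|c|$ along even widths. Hence $f_1-f_0$ has no limit in distribution as $n=N\to\infty$.

Along odd widths, $\Phi'(0)=1+\gamma^2$, so the middle layer does not learn to first order. Along even widths, the network cannot make small corrections.

**Corollary 3.1 (A gap at even widths).** *In this example, let $n=N\to\infty$ through even numbers. For every sufficiently small $\eta>0$ and every $T$, with probability tending to one,*

$$
|f_t(x)-f_0(x)|>2/\pi\qquad\text{for all }1\le t\le T.
$$

*Proof.* The atom of $\nu$ at zero gives $|\Phi(c)|>\sqrt{2/\pi}\,\kappa\varphi(0)=2/\pi$ for $c\ne0$. The limiting recursion is $c_{t+1}=c_t+\eta(e-\Phi(c_t))$, with $c_0=0$ and Gaussian $e=y^*-f_0$.

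Away from zero, $\Phi$ has a bounded derivative. Suppose $\eta\sup\Phi'\le1$. By induction, for each $t\ge1$ we have $dc_t/de\ge\eta$ and $c_t\ne0$ outside a finite set of values of $e$. Now apply Theorem 2.2 step by step with $\mathcal C=\{1/R\le|c|\le R\}$, and let $R\to\infty$. ∎

Thus, if $|y^*-f_0|<1/\pi$, the loss exceeds its initial value after each of these steps. For $y^*=0$, this event has probability about $0.25$. The SG-NTK predicts geometric decay of the loss.

## 4 Conclusion

The SG-NTK of a sign network contains a density at the threshold, and its validity depends on whether the preactivations have that density at the scale of the updates. For two hidden layers, this gives exact criteria for all three types of infinite-width limit. A Gaussian bias of any fixed size suffices. Without one, the arithmetic of the weight law and the parity of a width can survive the limit.

The results assume a twice differentiable surrogate and a bounded total signal. They do not address the limit $t\to\infty$ at fixed width. Greater depth is also left open: our proof allows a small set of first-layer signs to be arbitrary, and further sign layers would amplify their effect beyond our bounds.

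## A Neurons near the threshold

In Appendices A–C, the budget $R$ is fixed. Constants $C$ may depend on $R,\mu,\sigma_b,\tilde\sigma$ and the inputs. The symbol $o(1)$ denotes convergence to zero in probability, uniformly over admissible signals and times. We omit the argument $x$ when it is clear.

On $\mathbb R^N$, we use $\langle\phi,\psi\rangle=\phi\cdot\psi/N$, $\|\phi\|_p=(N^{-1}\sum_i|\phi_i|^p)^{1/p}$ and $\|\cdot\|=\|\cdot\|_2$. The Euclidean norm is $|\cdot|$. We work on the event that $\|a\|\le2$ and $\max_i|a_i|\le\log N$. By passing to subsequences, different ranges of $N$ may be treated separately.

### A.1 Decomposition of the output

Put $z(s)=n^{-1/2}Ws+\sigma_bb$, using the initial parameters. Summing (1) gives

$$
h_t(x)=z(s_t(x))+\frac{u_t(x)}{\sqrt N},\qquad
u_t(x)=\sum_{t'<t,\,k}\rho_{t'k}\Big(\frac{s_{t'}(x_k)\cdot s_t(x)}n+\sigma_b^2\Big)\beta_{t'}(x_k),\tag{S1}
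$$

together with the bounds

$$
|a_{t,i}-a_i|\le\frac R{\sqrt N},\qquad |\beta_{t,i}|+|u_{t,i}|\le C(1+|a_i|),\qquad \Big|g_{t,j}-\frac{(W^\top\beta_t)_j}{\sqrt N}\Big|\le\frac C{\sqrt n}.\tag{S2}
$$

It also gives

$$
f_t-f_0=\sum_{t'<t,\,k}\rho_{t'k}\big(\langle\operatorname{sign}h_{t'}(x_k),\operatorname{sign}h_t(x)\rangle+\sigma_b^2\big)+\frac{a\cdot(\operatorname{sign}h_t-\operatorname{sign}h_0)}{\sqrt N}.\tag{S3}
$$

We will show that $\|h_t-h_0\|=o(1)$ at every input. The empirical law of $(h_{0,i}(x_k))_k$ tends to that of $Z$, by the central limit theorem and the law of large numbers. Hence only $o(N)$ second-layer signs change, and the first term of (S3) is $\sum_kc_{t,k}\Sigma^{(3)}(x,x_k)+o(1)$. The remaining task is to evaluate the second term.

### A.2 A joint local limit theorem

Define a measure $\Pi$ on $\mathbb R\times\mathbb R^d$ by $\Pi(\Psi)=\int\mathbb E[\delta_0(Z(x))\Psi(u,Z)]\,\nu(du)$.

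**Lemma A.1.** *Let the widths be smooth or of lattice type, and put $x_0=x$. Let $s^{(0)},\dots,s^{(d)}\in\{0,\pm1\}^n$ be deterministic, with $s^{(k)}\cdot s^{(k')}/n+\sigma_b^2\to\Sigma^{(2)}(x_k,x_{k'})$. For lattice type, assume that $s^{(0)}$ has no zero entry. Put $y=\sqrt Nz_1(s^{(0)})$ and $\zeta=(z_1(s^{(k)}))_{k\ge1}$.*

*(a) For $K\ge1$, $\mathbb P(|y|\le K)\le CK/\sqrt N$. This also holds conditionally on any fixed set of at most $n/2$ entries of the first row of $W$.*

*(b) If $\Psi$ is continuous $\Pi$-almost everywhere and $|\Psi(u,\cdot)|\le C/(1+u^2)$, then $\sqrt N\,\mathbb E\Psi(y,\zeta)\to\Pi(\Psi)$.*

*Proof.* We write $(z_1(s^{(k)}))_{k\ge0}=V+Xe$, where $X$ is a scalar independent of $V$ and $e_0=1$. If $\sigma_b>0$, take $X=\sigma_bb_1$, $e=(1,\dots,1)$ and $\alpha=\sigma_b$.

Otherwise, note that $s^{(0)}$ has $o(n)$ zeros. There are therefore $n'=\lfloor3^{-d-1}n\rfloor$ unconditioned indices with $s_j^{(0)}\neq0$ and a common value $e$ of $(s_j^{(0)}s_j^{(k)})_k$. Let $X$ be the sum of $W_{1j}s_j^{(0)}/\sqrt n$ over these indices, and let $\alpha^2=3^{-d-1}$.

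We claim that

$$
\sqrt N\,\mathbb E\psi\big(\sqrt N(X+v)\big)=\varphi_\alpha(v)\int\psi\,d\nu+o(1),\tag{S4}
$$

uniformly over the possible values $v$ of $V_0$, and over uniformly Lipschitz $\psi$ with a common compact support. For Gaussian $X$ this is immediate.

For lattice type, let $S_{n'}$ be a sum of $n'$ independent weights. Gnedenko's lattice theorem states that $\sqrt{n'}\,\mathbb P(S_{n'}=u)-\ell\varphi(u/\sqrt{n'})\to0$ uniformly on the lattice carrying $S_{n'}$. This gives (S4).

Under (2), first take an integrable $\psi$ whose Fourier transform has compact support. The left side of (S4) equals

$$
\frac1{2\pi}\int\hat\psi(\theta/\sqrt N)\,e^{i\theta v}\,\hat\mu(\theta/\sqrt n)^{n'}d\theta.
$$

The range $|\theta|\le\theta_0\sqrt n$ gives the claimed limit by dominated convergence, and the rest vanishes by (2). The indicator of an interval lies between two such functions with arbitrarily close integrals (the Beurling–Selberg functions; Vaaler, 1985). Approximation by step functions proves (S4).

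Part (a) follows by covering $[-K,K]$ with unit intervals. For (b), first let $\Psi$ be Lipschitz with compact support. Since $V+Xe=V-V_0e+ye/\sqrt N$, equation (S4) gives

$$
\sqrt N\,\mathbb E[\Psi(y,\zeta)\mid V]=\varphi_\alpha(V_0)\int\Psi\big(u,(V_k-V_0e_k)_{k\ge1}\big)\,\nu(du)+o(1).
$$

Apply the central limit theorem to $V$. For Gaussian $V$ and $X$, the expectation of the main term is exactly $\Pi(\Psi)$. The portmanteau theorem extends the result to the stated class, with the tails in $y$ controlled by (a) and those in $\zeta$ by (S4) and tightness of $V$. ∎

The lemma holds for every sequence of vectors. It is therefore uniform over families whose Gram matrices converge uniformly.

### A.3 Counting threshold crossings

Extend $\Pi$ by an independent standard Gaussian coordinate $a$. Call $\Psi(y,a,\zeta)$ a *test function* if $|\Psi|\le C(1+|a|)\mathbf 1\{|y|\le C(1+|a|)\}$ for some $C$, and its average over $a$ is continuous $\Pi$-almost everywhere.

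**Lemma A.2.** *Let $y_i,U_i\in\mathbb R$ and $\zeta_i\in\mathbb R^d$ depend on the initialization, the signal and the time. Suppose that:*

*(E) $N^{-1/2}\sum_i\Psi(y_i,a_i,\zeta_i)=\Pi(\Psi)+o(1)$ for every test function;*

*(U) $|U_i|\le C(1+|a_i|)$, and $N^{-1/2}\sum_{i:\,|y_i|,|a_i|\le K}|U_i-a_iv_{c_t}(\zeta_i)|=o(1)$ for every $K$.*

*Then, under the restriction on $c_t$ in Theorem 2.2,*

$$
N^{-1/2}a\cdot\big(\operatorname{sign}(y+U)-\operatorname{sign}y\big)=\mathbb E[2\delta_0(Z(x))\,q(v_{c_t}(Z))]+o(1).
$$

*For smooth sequences, the coefficients $\Sigma^{(2)}(x,x_k)$ in $v_c$ may be replaced by any constants.*

*Proof.* Fix an admissible $c$ and write $v=v_c(\zeta)$. The average of $a(\operatorname{sign}(y+av)-\operatorname{sign}y)$ over $a$ is $2\operatorname{sign}(v)\varphi(y/v)$, or zero if $v=0$. It is continuous off the $\Pi$-null set $\{y=v=0\}$. Thus (E) gives the claimed limit when $U_i=a_iv_c(\zeta_i)$.

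Using the actual $U_i$ changes the $i$-th summand by at most $2|a_i|$. For $K\ge1$ and $\varepsilon>0$, a change requires one of the following:

1. $|a_i|>K$ and $|y_i|\le C|a_i|$;
2. $|y_i+a_iv_c(\zeta_i)|\le\varepsilon$;
3. $|a_i|\le K$, $|y_i|\le CK$ and $|U_i-a_iv_c(\zeta_i)|>\varepsilon$.

By (E), the first contribution is small for large $K$. The second is small for small $\varepsilon$: apply (E) to $|a|(2-|y+av|/\varepsilon)_+$ and use $\Pi\{y+av=0\}=0$. By (U), the third is $o(1)$ whenever $K\sup|v_{c_t}-v_c|\le\varepsilon/2$. The limit is continuous on the compact set of admissible $c$, so finitely many such neighborhoods suffice. ∎

## B Proof of Theorem 2.2 for a narrow second layer

Assume $N\le n^{1/5}$, so the sequence is smooth. Up to (S5), we condition on $\max|W_{ij}|\le\log n$, an event of probability $1-o(1)$. The entries remain independent, symmetric and sub-Gaussian, with variance $1-O(1/n)$.

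Put $B_k=N^{-1/2}\sum_{t'<t}\rho_{t'k}\beta_{t'}(x_k)$, so that $|B_k|\le C$. By (S2), $|g_{t,j}|\le C\sqrt N\log n$, and therefore $|w_{t,j}-w_j|\le C\sqrt{N/n}\log n$. Consequently only $o(n)$ first-layer signs change, and

$$
w_{t,j}\cdot x=G_j(B)+O\Big(\frac{N\log^2n}n\Big),\qquad G_j(B)=w_j\cdot x+\frac1{\sqrt n}\sum_k(x\cdot x_k)\,\tilde\sigma(w_j\cdot x_k)\,W_{\cdot j}\cdot B_k.
$$

Round $B$ to a deterministic net of mesh $1/n$ and size $e^{CN\log n}$. The error in this formula stays below $n^{-3/4}$.

Fix $B$ in the net. Condition on $W_{\cdot j}$ and on the component $w_j^\perp$ of $w_j$ orthogonal to $x$. Then $G_j$ is an increasing function of $w_j\cdot x$ with slope $1+o(1)$. Its zero is at

$$
-\frac1{\sqrt n}\sum_k(x\cdot x_k)\,\tilde\sigma(w_j^\perp\cdot x_k)\,W_{\cdot j}\cdot B_k+O\Big(\frac{\max_k|W_{\cdot j}\cdot B_k|^2}n\Big).
$$

In particular, $\mathbb P(|G_j|\le n^{-3/4})\le Cn^{-3/4}$. Since $N\log n=o(n^{1/4})$, Chernoff's bound shows that at most $Cn^{1/4}$ indices satisfy this inequality, simultaneously over the net. Only at these indices can $s_{t,j}$ differ from $\operatorname{sign}G_j$.

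The variables $W_{ij}(\operatorname{sign}G_j-s_{0,j})$ are independent in $j$, bounded by $2\log n$, and nonzero with probability $O(n^{-1/2})$. By the formula for the zero, their mean is

$$
n^{-1/2}\sum_k(\Sigma^{(1)}\tilde\Sigma^{(2)})(x,x_k)B_{k,i}+O(1/n).
$$

Bernstein's inequality and a union bound over $i$ and the net now give

$$
z_i(s_t)-z_i(s_0)=\sum_k(\Sigma^{(1)}\tilde\Sigma^{(2)})(x,x_k)B_{k,i}+O\big(\sqrt N\,n^{-1/4}\log^2n\big).\tag{S5}
$$

The error is $o(N^{-1/2})$. Put $\Lambda_k=(\Sigma^{(2)}+\Sigma^{(1)}\tilde\Sigma^{(2)})(x,x_k)$. By (S1), $\sqrt Nh_t=y+U$ with $y=\sqrt Nh_0$ and, uniformly in $i$,

$$
U_i=\sum_{t'<t,\,k}\rho_{t'k}(\Lambda_k+o(1))\,\beta_{t',i}(x_k)+o(1).
$$

Thus $|U_i|\le C(1+|a_i|)$ and $\|h_t-h_0\|=o(1)$ at every input. For $|a_i|\le K$, it follows that $\beta_{t',i}(x_k)=a_i\tilde\sigma(h_{0,i}(x_k))+o(1)$. This is (U), with coefficients $\Lambda_k$ and $\zeta_i=(h_{0,i}(x_k))_k$.

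Given the first layer, the rows are independent. By Lemma A.1, the sum in (E) has the required limiting mean and variance $O(N^{-1/2})$. Lemma A.2 shows that the second term of (S3) is $\sum_kc_{t,k}\Lambda_k\tilde\Sigma^{(3)}(x,x_k)+o(1)$, as required. ∎

## C Proof of Theorem 2.2 for all other widths

Assume $N\ge n^{1/5}$. **Sections C.1–C.4 use no other assumption on the widths.**

An event holds *with overwhelming probability* if it fails with probability $O(n^{-D})$ for every $D$. We write $X\prec Y$ if, for each $\varepsilon>0$, $|X|\le n^\varepsilon Y$ with overwhelming probability. The event is the same for all signals and sign vectors under discussion. Set

$$
\lambda=\min(N^{1/3},n^{1/4})\ge n^{1/15},\qquad \tau=\lambda^{-4/5},\qquad m=\lceil\sqrt n\,\lambda^{-0.79}\rceil.
$$

Then $\tau^2\sqrt n\ge n^{1/10}$ and $\tau\sqrt N\ge N^{7/30}$. If $N>n^{2/3}$, then $m\le n^{0.325}\le N^{0.49}$ for large $n$.

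We use four standard facts.

**(F1)** An average of $N$ i.i.d. variables, all of whose moments are $\prec1$, differs from its mean by $\prec N^{-1/2}$. This follows from the Marcinkiewicz–Zygmund and Markov inequalities.

**(F2)** Suppose that $\|\chi\|_p\prec1$ for every finite $p$, that $\phi$ has bounded entries, and that $\|\phi\|_{p'}\prec\epsilon$ with $\epsilon\ge1/n$. Then $\|\chi\phi\|_{p'}\prec\epsilon$, by Hölder's inequality.

**(F3)** For $Nn^{-3}\le M\le N$, all $M\times l$ submatrices of $W$ have operator norm $\prec\sqrt{M+l}$. Indeed, each norm exceeds $C(\sqrt M+\sqrt l+u)$ with probability at most $2e^{-u^2}$ (Vershynin, 2018, Theorem 4.4.5), and there are at most $n^{C(M+l)}$ submatrices. Hence, if $s$ and $\tilde s$ differ in at most $l$ places, the root mean square of $z(s)-z(\tilde s)$ over any $M$ rows is

$$
\prec\sqrt{l/n}\,\sqrt{1+l/M}.\tag{S6}
$$

In particular, all but $M$ entries obey this bound.

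**(F4)** Let $s,\tilde s\in\{0,\pm1\}^n$ be fixed, with $o(n)$ zeros, and let them differ in $l\le n/4$ places. Then $z_1(s)$ and $z_1(\tilde s)$ have different signs with probability at most $C\sqrt{l/n}$. To see this, condition on those $l$ weights and apply the Berry–Esseen theorem to the rest.

### C.1 Predicted first-layer signs

Split $w_j=w_j'+\tau^2\xi_j$ into independent centered Gaussians, with $\xi_j$ standard. Define

$$
J=\{j:\min_k|w_j'\cdot x_k|\le\tau^2\log^2n\},\qquad s_j'(x)=\operatorname{sign}(w_j'\cdot x)\mathbf 1_{j\notin J},\qquad z'(x)=z(s'(x)).
$$

Let $\Gamma(s)=N^{-1/2}W^\top(a\,\tilde\sigma(z(s)))$ and $g'(x)=\Gamma(s'(x))$. With overwhelming probability, $n\tau^2\le|J|\prec n\tau^2$, $\max_j(|\xi_j|+|g'_j|)\le C\log n$, and $s_0=s'$ off $J$.

Let $c$ range over the grid $n^{-1}\mathbb Z^d\cap\{|c|_1\le R+1\}$. It has polynomial size, so union bounds over it are harmless. Write $[c_t]$ for a grid point nearest to $c_t$. For each $c$, define a linear map $A$ and a vector $Y$ by

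$$
(Aa)_j=\frac1{\tau^2\sqrt n}\sum_kc_k\,\tilde\sigma(w'_j\cdot x_k)\,g'_j(x_k)\,x_k,\qquad Y_j=\xi_j+(Aa)_j\qquad(j\in J).
$$

The map $A$ depends only on $(w',W,b)$. The predicted weights are $w_j^c=w_j'+\tau^2Y_j$ on $J$ and $w_j^c=w_j'$ off $J$. The predicted signs $s_j^c=\operatorname{sign}(w_j^c\cdot x)$ depend only on $(w',Y)$.

In $\{\pm1\}^n$, let $\mathcal B_c$ be the Hamming ball of radius $2m$ about $s^c$. Let $\mathcal B$ be the ball of radius $\sqrt n\log^2n$ about $s_0$. Since $|w_j^c-w_j|\le C\log n/\sqrt n$ on $J$, we have $\mathcal B_c\subset\mathcal B$ with overwhelming probability. Uniformly in $s\in\mathcal B$,

$$
\|z(s)-z(s_0)\|+\|\operatorname{sign}z(s)-\operatorname{sign}z(s_0)\|_1\prec1/\lambda.\tag{S7}
$$

For the first term, use (S6) with $M=N$. For the second, use $M=\lceil N/\lambda\rceil$: all other rows move by $\prec n^{-1/4}+\sqrt{\lambda/N}\le2/\lambda$. By the Berry–Esseen and Chernoff bounds, only $O(n^\varepsilon N/\lambda)$ rows start within $n^\varepsilon/\lambda$ of zero.

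If $s_t\in\mathcal B$, then (S7) also holds with $h_t$ in place of $z(s)$. Indeed, $\|u_t\|\le C$, so at most $C\lambda^2\le CN/\lambda$ rows have $|u_{t,i}|/\sqrt N>1/\lambda$.

Finally, conditioning on the first layer and using (F4) gives

$$
\|z(s_0)-z'\|+\|\operatorname{sign}z(s_0)-\operatorname{sign}z'\|_1\prec\tau.\tag{S8}
$$

### C.2 Two decoupling lemmas

Put $\chi=\tau\sqrt NA^\top\xi_J$. Explicitly,

$$
\chi_i=\frac1{\tau\sqrt n}\sum_kc_k\,\tilde\sigma(z_i'(x_k))\sum_{j\in J}W_{ij}\,\tilde\sigma(w_j'\cdot x_k)\,\xi_j\cdot x_k.
$$

Given $(w',\xi)$, these variables are i.i.d. with all moments $\prec1$.

**Lemma C.1.** *For any family of at most $e^H$ vectors $\phi\in\mathbb R^N$ determined by $(w',W,b,Y)$,*

$$
N^{-1/2}a\cdot\phi-\tau^{-1}\langle\chi,\phi\rangle\prec\sqrt{1+H}\,\|\phi\|.
$$

*Proof.* Condition on $(w',W,b)$. The vectors $a-A^\top\xi_J$ and $Y$ are jointly Gaussian with cross-covariance $A^\top-A^\top=0$, so they are independent. By (F3),

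$$
\|A\|_{\rm op}^2\prec\frac{N+|J|}{\tau^4nN}\prec\frac1{\tau^4n}+\frac1{\tau^2N}.
$$

Thus $a-A^\top\xi_J$ has covariance $\mathrm{Id}+A^\top A\preceq2\,\mathrm{Id}$ with overwhelming probability. The left side of the claim equals $N^{-1/2}(a-A^\top\xi_J)\cdot\phi$. Condition on $Y$ and take a union bound. ∎

**Lemma C.2 (After Bassily et al., 2016).** *Let $\Omega_1,\dots,\Omega_N$ be i.i.d., let $\xi$ be an independent standard Gaussian vector, and put $Y=\xi+\sum_i\psi(\Omega_i)$. Let $\mathcal F(Y)$ be a family of at most $e^H$ functions with values in $[0,1]$. Write $\bar F$ for the mean of $F$ at a fresh sample. For $\varepsilon>0$ and $T\in\mathbb N$, put*

$$
\delta=\mathbb P(\Delta G+\Delta^2/2>\varepsilon),\qquad E=2(H+\log2T)/\varepsilon+2TN\delta,
$$

*where $\Delta=|\psi(\Omega_1)-\psi(\Omega_2)|$ and $G$ is an independent standard normal variable. With probability at least $1-2/T$, all $F\in\mathcal F(Y)$ satisfy*

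$$
e^{-3\varepsilon}N\bar F-E\le\sum_iF(\Omega_i)\le e^{3\varepsilon}N\bar F+E.
$$

*Proof.* Add the zero function to each family, and take $T$ independent copies $(\Omega^j,Y^j)$. Give each pair $(j,F)$ with $F\in\mathcal F(Y^j)$ the score $Q=\sum_iF(\Omega_i^j)-e^{3\varepsilon}N\bar F$. Draw a pair $(j^*,F^*)$ with probability proportional to $e^{\varepsilon Q}$. This draw has entropy at most $H+\log2T$, so its score satisfies

$$
\mathbb EQ^*\ge\mathbb E\max Q-(H+\log2T)/\varepsilon.
$$

Replace one sample $\Omega_i^j$ by an independent copy. For fixed values of the $Y$'s, every score changes by at most one, and every drawing probability by a factor of at most $e^{2\varepsilon}$. The law of $Y^j$ is shifted, and the Gaussian likelihood ratio exceeds $e^\varepsilon$ with probability $\delta$. After the replacement, the draw is independent of $\Omega_i^j$. Hence

$$
\mathbb E[\mathbf 1_{j^*=j}F^*(\Omega_i^j)]\le e^{3\varepsilon}\,\mathbb E[\mathbf 1_{j^*=j}\bar F^*]+\delta.
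$$

Summing over $i$ and $j$ gives $\mathbb EQ^*\le TN\delta$, and so $\mathbb E\max Q\le E/2$. Since $\max Q\ge0$, all $T$ copies satisfy the upper bound with probability at least $1/2$. A single copy therefore fails with probability at most $1/T$.

For the lower bound, use the score $e^{-3\varepsilon}N\bar F-\sum_iF(\Omega^j_i)$ and compare the two experiments in the opposite order. ∎

We apply this conditionally on $w'$, with $\Omega_i=(a_i,W_{i\cdot},b_i)$. Here $\psi(\Omega_i)$ is $a_i$ times the $i$-th column of $A$, and

$$
|\psi(\Omega_i)|\le\frac{C|a_i||W_{iJ}|}{\tau^2\sqrt{nN}}.
$$

Every $L^p$ norm of this variable is $\prec1/(\tau\sqrt N)\le N^{-7/30}$. For fixed $\varepsilon$, the number $\delta$ is therefore smaller than every power of $N$. Taking for $T$ an arbitrary power of $n$, we obtain the conclusion with $E\prec1+H$.

### C.3 Training stays close to the prediction

**Lemma C.3.** *With overwhelming probability, $s_t(x)\in\mathcal B_{[c_t]}(x)$ for all inputs and all admissible signals and times.*

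*Proof.* For $e\in\mathbb R^n$, let $|e|_*$ be the average of the $m$ largest values of $|e_j|$. This norm equals $\max v\cdot e/m$ over $v\in\{0,\pm1\}^n$ with $m$ nonzero entries. By (F3) and $m\ge\lambda^{1.21}$, simultaneously for all $\phi\in\mathbb R^N$,

$$
|N^{-1}W^\top\phi|_*\prec\sqrt{1/m+1/N}\,\|\phi\|\le2\lambda^{-3/5}\|\phi\|.\tag{S9}
$$

The claim holds at time zero. Suppose it holds up to time $t$, and put $c=[c_t]$. Steps 1–3 show that

$$
|g_t-g'|_*\prec\tau.\tag{S10}
$$

None of the events used depends on the signal or on $t$.

*Step 1: from $g_t$ to $\Gamma(s_t)$.* By (S2), their difference is $N^{-1}W^\top\phi$ up to entries of size $O(n^{-1/2})$, where

$$
\phi=\sqrt N(a_t-a)\,\tilde\sigma(h_t)+\sqrt N\,a\big(\tilde\sigma(h_t)-\tilde\sigma(z(s_t))\big).
$$

Insert (1) and (S1), and apply the mean value theorem to the second term. The coefficients in (S1) differ from $\Sigma^{(2)}$ by $\prec n^{-1/2}$. By (S7) and (F2), $\|\phi-\sum_kc_{t,k}\psi^k\|\prec\lambda^{-1/2}$, where

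$$
\psi^k=\operatorname{sign}(h_0(x_k))\,\tilde\sigma(h_0(x))+\Sigma^{(2)}(x,x_k)\,a^2\,\tilde\sigma'(h_0(x))\,\tilde\sigma(h_0(x_k)).
$$

This error contributes $\prec\tau$ by (S9).

Given the first layer, $(N^{-1}W^\top\psi^k)_j$ is an i.i.d. average, with fluctuation $\prec N^{-1/2}$. Its mean is $O(n^{-1/2})$. Indeed, the mean vanishes if $W_{1j}$ is set to zero inside $\psi_1^k$. Doing so changes the smooth factors by $O(|W_{1j}|/\sqrt n)$, and changes the sign with conditional probability $O((1+|W_{1j}|)/\sqrt n)$.

*Step 2: from $\Gamma(s_t)$ to $\Gamma(s^c)$.* Condition on the first layer and on $(|a_i|)_i$. Fix $v$ as above, and $s,\tilde s\in\mathcal B$ at distance at most $2m$. Then

$$
\frac{v\cdot(\Gamma(s)-\Gamma(\tilde s))}m=\frac1{m\sqrt N}\sum_ia_i\,(W_{i\cdot}\cdot v)\big(\tilde\sigma(z_i(s))-\tilde\sigma(z_i(\tilde s))\big).
$$

The summands are independent and symmetric, with sub-exponential norms at most $C|a_i|m/\sqrt n$. The logarithm of the number of triples $(v,s,\tilde s)$ is $\prec\sqrt n$. By Bernstein's inequality, the display is uniformly $\prec n^{-1/4}+\log N/\sqrt N\prec\tau$.

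*Step 3: from $\Gamma(s^c)$ to $g'$.* Put $D(s)=\tilde\sigma(z(s))-\tilde\sigma(z')$. Coordinate $j$ of the difference is $N^{-1/2}a\cdot(W_{\cdot j}D(s^c))$. By (S7), (S8) and (F2), $\|W_{\cdot j}D(s^c)\|\prec\tau$. By Lemma C.1, the difference therefore equals $N^{-1}W^\top(\chi D(s^c)/\tau)$, up to entries $\prec\tau$.

Next, $\|\chi(D(s^c)-D(s_0))\|/\tau\prec1/(\lambda\tau)=\lambda^{-1/5}$. By (S9), replacing $s^c$ with $s_0$ costs $\prec\tau$.

Given $(w',\xi)$, coordinate $j$ is now an i.i.d. average of the variables $W_{ij}\chi_iD_i(s_0)/\tau$, whose moments are $\prec1$. Its fluctuation is $\prec N^{-1/2}$. Setting $W_{1j}$ to zero changes each of $\chi_1$ and $D_1(s_0)/\tau$ by $\prec1/(\tau\sqrt n)$ in every $L^p$. Hence the mean is $\prec1/(\tau\sqrt n)\le\tau$. This proves (S10).

*Step 4: closing the induction.* Fix $\varepsilon>0$ with $n^{3\varepsilon}\le\lambda^{0.01}$, and now put $c=[c_{t+1}]$. By (S10) and the triangle inequality for $|\cdot|_*$, all but $m$ indices satisfy

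$$
\sum_{t'\le t,\,k}|\rho_{t'k}|\,|g_{t',j}(x_k)-g_j'(x_k)|\le n^\varepsilon\tau.
$$

Such a neuron moves by $O(\log n/\sqrt n)$ up to time $t+1$, so its weight vector stays within $C\tau^2\log n$ of $w_j'$. If $j\notin J$, its sign is therefore $s_j^c$.

If $j\in J$, comparing (1) with the definition of $w_j^c$ gives $|w_{t+1,j}-w_j^c|\le Cn^\varepsilon\tau/\sqrt n$. A wrong prediction then requires $|w_j^c\cdot x|\le Cn^\varepsilon\tau/\sqrt n$. Given $(w',W,b,a)$, these last events are independent, each with probability at most $Cn^\varepsilon/(\tau\sqrt n)$. Their number is $\prec n^\varepsilon\tau\sqrt n$, and hence at most $m$ for every grid point. In total, at most $2m$ predictions are wrong. ∎

### C.4 The contribution of the first layer

Let $\mathcal S_c=\{s^c\}$ if $N\le n^{2/3}$, and $\mathcal S_c=\mathcal B_c$ otherwise.

**Lemma C.4.** *Uniformly over grid points $c$ and $s\in\mathcal S_c$,*

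$$
N^{-1/2}a\cdot\big(\operatorname{sign}z(s)-\operatorname{sign}z(s_0)\big)=\sum_kc_k\big(\Sigma^{(1)}\tilde\Sigma^{(2)}\tilde\Sigma^{(3)}\big)(x,x_k)+o(1).
$$

*Proof.* Put $\phi(s)=\operatorname{sign}z(s)-\operatorname{sign}z'$. By (S7) and (S8), $\|\phi(s)\|^2\prec\tau$ on $\mathcal B$. Since $\phi(s_0)$ is independent of $a$, we have $N^{-1/2}a\cdot\phi(s_0)=o(1)$.

Apply Lemma C.1 to $\phi(s^c)$, with error $\prec\sqrt\tau$. If $N>n^{2/3}$, also apply it to the family $\phi(s)-\phi(s^c)$, $s\in\mathcal B_c$, for which $H\prec m$. Lemma C.2 and (F4) give $\|\phi(s)-\phi(s^c)\|^2\prec\sqrt{m/n}+m/N$. The squared error is therefore

$$
\prec m^{3/2}/\sqrt n+m^2/N\le2n^{-0.01}.
$$

In both cases, $N^{-1/2}a\cdot\phi(s)=\tau^{-1}\langle\chi,\phi(s)\rangle+o(1)$.

By (S7) and (F2), replacing $s$ with $s_0$ on the right costs $\prec\lambda^{-1/5}$. By (F1), replacing the result with its mean given $(w',\xi)$ costs $\prec1/(\tau\sqrt N)$.

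To compute this mean, put $N'=n/|J|$ and $S=|J|^{-1/2}\sum_{j\in J}W_{1j}s_{0,j}$. Then $z_1(s_0)=z_1'+S/\sqrt{N'}$. The weights in $J$ are independent of $z_1'$ at all inputs. By symmetry and exchangeability, $\mathbb E[W_{1j}\mid S]=s_{0,j}S/\sqrt{|J|}$. With $\Psi_n(u)=\mathbb E[S\operatorname{sign}(u+S)]$, the mean is

$$
\sum_kc_k\Big[\frac1{n\tau^2}\sum_{j\in J}s_{0,j}\,\tilde\sigma(w_j'\cdot x_k)\,\xi_j\cdot x_k\Big]\Big[\sqrt{N'}\,\mathbb E\,\tilde\sigma(z_1'(x_k))\,\Psi_n\big(\sqrt{N'}z_1'(x)\big)\Big].
$$

The first bracket is a sum of $n$ i.i.d. terms and has variance $\prec1/(n\tau^2)$. Gaussian integration by parts in $\xi$ gives its expectation as

$$
2(x\cdot x_k)\,\mathbb E\big[\mathbf 1_{1\in J}\,\tilde\sigma(w_1'\cdot x_k)\,\varphi_{\tau^2|x|}(w_1'\cdot x)\big]\to(\Sigma^{(1)}\tilde\Sigma^{(2)})(x,x_k).
$$

In the second bracket, $\Psi_n\to2\varphi$ uniformly by the central limit theorem, and $|\Psi_n(u)|\le Ce^{-u^2/C}$. Since $N'\to\infty$ and $N'=o(n)$, the pair $(n,N')$ is smooth for every $\mu$. By Lemma A.1, the second bracket tends to $\tilde\Sigma^{(3)}(x,x_k)$. ∎

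### C.5 The contribution of the middle layer

Now assume that the widths are smooth or of lattice type. Put $s^*=s^{[c_t]}$ if $N\le n^{2/3}$, and $s^*=s_t$ otherwise. By Lemma C.3, $s^*\in\mathcal S_{[c_t]}$, and $\|h_t-h_0\|=o(1)$ by (S7). In view of (S3) and Lemma C.4, it remains to apply Lemma A.2 with

$$
y=\sqrt Nz(s^*),\qquad \zeta_i=(z_i'(x_k))_k,\qquad U=u_t+\sqrt N\big(z(s_t)-z(s^*)\big).
$$

*Condition (E).* Restrict the positive and negative parts of a test function to $|a|\le\log N$, and divide them by $C\log N$. Apply Lemma C.2 to the resulting families, indexed by $s\in\mathcal S_c$. By Lemma A.1(a), the sum in (E) differs from its mean at a fresh row by $O(\varepsilon)$, plus a term $\prec(1+H)\log N/\sqrt N$. This term vanishes, because $H=0$ or $H\prec N^{0.49}$.

Every $s\in\mathcal S_c$ differs from $s'$ in $o(n)$ places. By Lemma A.1(b), the means converge uniformly to $\Pi(\Psi)$, and by part (a) the truncation does not affect this limit. Let $\varepsilon\to0$.

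*Condition (U).* The last term of $U$ is present only when $N\le n^{2/3}$. In that case $m\le2\sqrt n\,N^{-0.263}$. Apply (S6) with $l=2m$ and $M=\lceil N^{0.49}\rceil$. On all but $M$ rows, the square of this term is

$$
\prec\frac{Nm}n+\frac{Nm^2}{nM}\le CN^{-0.01}.
$$

Delete the term on the exceptional rows. This changes the output by at most $2M\log N/\sqrt N\to0$. We may therefore assume $U_i=u_{t,i}+o(1)$ for all $i$.

For $|a_i|\le K$, equations (S1) and (S2) give

$$
|U_i-a_iv_{c_t}(\zeta_i)|\le o(1)+CK\sum_{t'<t,\,k}|\rho_{t'k}|\min\big(1,|z_i(s_{t'}(x_k))-z_i'(x_k)|\big).
$$

By (E), only $O(\sqrt N)$ rows have $|y_i|\le K$. It suffices to show that for each $\varepsilon>0$, uniformly in $\tilde s\in\mathcal B(x_k)$, only $o(\sqrt N)$ rows satisfy both

$$
|y_i|\le K\qquad\text{and}\qquad|z_i(\tilde s)-z_i'(x_k)|>\varepsilon.
$$

If $N\le n^3$, then $\max_i|z_i(s_0(x_k))-z_i'(x_k)|\prec\tau$. By (S6) with $l\prec\sqrt n$, at most $\lceil N^{0.49}\rceil$ rows satisfy the second inequality.

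If $N>n^3$, condition on $(w',\xi)$ and fix the pair $(s^*,\tilde s)$. The second inequality involves $o(n)$ weights and has probability $o(1)$. By Lemma A.1(a), both hold with probability $o(N^{-1/2})$. For any $\varepsilon'>0$, Chernoff's bound shows that more than $\varepsilon'\sqrt N$ rows do so with probability at most $e^{-\varepsilon'\sqrt N}$. Since $\sqrt N\gg n$, a union bound over at most $4^n$ pairs completes the proof of Theorem 2.2. ∎

## D Proofs of Theorems 2.1 and 2.3

### D.1 Sufficient conditions

Given the hidden layers, $f_0$ is centered Gaussian, and its covariance tends to $\Sigma^{(3)}$. Along a smooth sequence, Theorem 2.2 and induction on $t$ show that the signals are tight and that the kernel limit holds. This settles $\sigma_b>0$. For $\sigma_b=0$, we check (2).

- If $N=o(n)$, the range of integration is eventually empty.
- If $\mu$ is not a lattice law and $N=O(n)$, the range stays in a compact set on which $\sup|\hat\mu|<1$.
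- If $\hat\mu\in L^p$, a convolution power of $\mu$ has a density, so $\sup_{|\theta|\ge\theta_0}|\hat\mu|<1$. The integral is at most $\int|\hat\mu|^p$ times an exponentially small factor.

For part 2 of Theorem 2.3, we use Perron's theorem (Schmidt, 1980, Chapter II). It states that if $1,\gamma_1,\dots,\gamma_{r-1}$ is a basis of a real number field of degree $r$, then

$$
D_p:=\max_j\operatorname{dist}(p\gamma_j,\mathbb Z)\ge|p|^{-1/(r-1)}/C\qquad\text{for all integers }p\ne0.
$$

Take $\gamma_j=2^{j/r}$. Let $\alpha_0$ be the smallest positive atom of $\mu$, and write $\alpha_0\theta/\pi=p+e$ with $p\in\mathbb Z$ and $|e|\le1/2$. Since $\hat\mu$ is a convex combination of cosines,

$$
|\hat\mu(\theta)|\le\exp\big(-(e^2+D_p^2)/C\big).
$$

In (2), the part with $p=0$ is exponentially small. The other parts have $|p|\le P:=CK\sqrt{N/n}+1$. The points $p(\gamma_1,\dots,\gamma_{r-1})$ with $|p|\le P$ are separated on the torus by $\Delta=(2P)^{-1/(r-1)}/C$. Hence at most $Cj^{r-1}$ of them have $j\Delta\le D_p<(j+1)\Delta$. Integrating in $e$ bounds their contribution to (2) by

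$$
C_\alpha\sum_{j\ge1}j^{r-1}e^{-\alpha n\Delta^2j^2/C}.
$$

This tends to zero, because $N=o(n^r)$ implies $n\Delta^2\to\infty$.

### D.2 Failure of the proportional limit

Let $\mu$ be a lattice law, and let $n=N$ be even. Use the single input of (4), with $y^*=0$ and $\eta=1/I$. The kernel predicts $\bar f_1=0$. By Theorem 2.2, $f_1$ converges in distribution to $\sqrt{2/\pi}\,(q(v)-v)$, where $v=-\tilde\sigma(0)\bar f_0/I$. By (3), this variable is almost surely nonzero.

### D.3 Divergence after one step

Take $\sigma_b=0$, one unit input, $y^*=0$ and $\eta=1$. Let $n$ be even and $N\ge n^2$. The first signal $\rho=-f_0$ is standard Gaussian. Let $l$ be the number of places in which $s_1$ and $s_0$ differ.

Given $(W,a,s_0)$, the magnitudes $|w_j\cdot x|$ are independent. The sign changes are therefore independent, with probabilities $p_j\le C|\rho g_{0,j}|/\sqrt n$. The $g_{0,j}$ have bounded fourth moments, so $\max_jp_j\to0$ in probability. Hence $l/n\to0$ in probability, and

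$$
\mathbb P(l\text{ is even})=\tfrac12+\tfrac12\,\mathbb E\prod_j(1-2p_j)\ge\tfrac12-o(1).\tag{S11}
$$

By (S3) and Lemmas C.3 and C.4, $f_1$ differs by a tight random variable from

$$
G=N^{-1/2}a\cdot\big(\operatorname{sign}h_1-\operatorname{sign}z(s_1)\big),\qquad h_1=z(s_1)+\frac{\rho\,(1-2l/n)}{\sqrt N}\,a\,\tilde\sigma(z(s_0)).
$$

When $l\le n/4$, every nonzero summand of $G$ has the sign of $\rho$, because $\tilde\sigma\ge0$.

Choose $\epsilon_0>0$ such that $\tilde\sigma\ge\epsilon_0$ on $[-\epsilon_0,\epsilon_0]$. For deterministic sign vectors $s,\tilde s$ at distance $l$, put

$$
P_l=\mathbb P\Big(|z_1(s)|\le\frac1{n\sqrt N},\ |z_1(\tilde s)|\le\epsilon_0\Big).
$$

By symmetry of $\mu$, this depends on the pair only through $l$.

Suppose that $l\le n/4$ and $|\rho|>2/(n\epsilon_0)$. Consider a row that satisfies these two inequalities for $(s,\tilde s)=(s_1,s_0)$, and also $a_i\operatorname{sign}(\rho)\operatorname{sign}z_i(s_1)\le-1$. This row changes sign and contributes at least $2/\sqrt N$ to $|G|$. For a fixed pair and a fixed sign of $\rho$, each row qualifies independently with probability at least $P_l/10$.

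Let $\mathcal L$ be a set of distances on which $\sqrt NP_l\to\infty$ uniformly. Then $NP_l\gg n$ on $\mathcal L$. Chernoff's bound and a union bound over at most $2\cdot4^n$ choices show that, with probability tending to one,

$$
l\in\mathcal L\quad\Longrightarrow\quad|G|\ge\sqrt NP_l/10.\tag{S12}
$$

To estimate $P_l$, let $S_j$ be the partial sums of i.i.d. weights. The pair $(z_1(s),z_1(\tilde s))$ has the law of $(S_n,S_n-2S_l)/\sqrt n$.

**Finite alphabets.** By Chebyshev's inequality for the signed count of each magnitude, half the mass of $S_{n/2}$ lies on $O(n^{r/2})$ points. Symmetry and the Cauchy–Schwarz inequality give

$$
\mathbb P(S_n=0)=\sum_u\mathbb P(S_{n/2}=u)^2\ge n^{-r/2}/C.
$$

Given $S_n=0$, the summands are bounded, exchangeable and nonpositively correlated, so $\mathbb E[S_l^2\mid S_n=0]\le Cl$. Thus $P_l\ge n^{-r/2}/C$ for all $l\le\epsilon_1n$, where $\epsilon_1>0$ is a small constant. If $N/n^r\to\infty$, take these distances as $\mathcal L$. Then (S12) proves part 1 of Theorem 2.3.

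**Laws with $\hat\mu\notin L^p$ for every finite $p$.** Fix even $n$ and even $l\le n$. Write $(1-|u|)_+=\int e^{i\theta u}F(\theta)\,d\theta$, where the Fejér density $F$ is nonnegative, and positive on $[-1,1]$. Then

$$
\frac{\mathbb P(|S_n|\le\epsilon,\ |S_l|\le1)}\epsilon\ge\iint F(\epsilon\theta)F(\theta')\,\hat\mu(\theta)^{n-l}\,\hat\mu(\theta+\theta')^l\,d\theta'\,d\theta.
$$

The integrand is nonnegative, since $\hat\mu$ is real and both exponents are even. As $\hat\mu$ is 1-Lipschitz, $|\hat\mu(\theta+\theta')|\ge|\hat\mu(\theta)|/2$ whenever $|\theta'|\le|\hat\mu(\theta)|/2$. By Fatou's lemma, the lower limit of the right side as $\epsilon\to0$ is at least

$$
\frac{2^{-l}}C\int|\hat\mu|^{n+1}=\infty.
$$

Take $\epsilon=(nN)^{-1/2}$. For each large even $n$, it follows that $\sqrt NP_l\to\infty$ as $N\to\infty$, for all even $l$. Choose a strictly increasing $N(n)\ge n^2$ such that $\sqrt NP_l\ge n$ for all these $l$. By (S11) and (S12), $f_1$ is not tight along this sequence. The kernel limit therefore does not hold strongly, which completes the proof of Theorem 2.1. ∎
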